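# A Theoretical Analysis of Curvature Bounds Obtained by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doubling batch gradient descent needs an upper bound on the curvature of the average loss, and its running time grows linearly with that bound. For linear models on nonnegative unit vectors in $\mathbf{R}^d$, Zinkevich obtains such a bound from the mean example. It can be too large by a factor of $\sqrt d$. We study all deterministic bounds computed from the averages of $k$ fixed statistics over a weighted dataset of such vectors. With $2d$ quadratic statistics, the factor drops to $2d^{1/3}$. Among polynomial statistics of bounded degree this is optimal up to a constant, even if $d^{4/3}$ of them are allowed. More generally, for $2d\le k\le d^2$ their best factor is $\min\{d^{1/3},d/\sqrt k\}$, up to $O(\sqrt{\ln d})$. For arbitrary statistics, we show that $O(d)$ averages lose a factor of $\Omega(d^{1/4})$.

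## 1 Linear Prediction Problems with Nonnegative Features

Consider examples $x^1\ldots x^m$ in $U=\{x\in\mathbf{R}^d: x\ge 0,\ \|x\|=1\}$, where $d\ge2$. Example $i$ has loss $L_i(w)=l(w\cdot x^i,y^i)$, and the derivative of $l$ in its first argument is $H^*$-Lipschitz. We let examples carry weights, so a *dataset* is a finitely supported probability measure $\mu$ on $U$. Appendix D discusses equal weights. Define:

$$A(\mu)=\int xx^\top\,\mu(dx),\qquad H(\mu)=\|A(\mu)\|, \tag{1}$$

where $\|\cdot\|$ on matrices is the operator norm. The gradient of the average loss is $H^*H(\mu)$-Lipschitz, and for the squared and logistic losses no smaller constant works. We take $H^*=1$.

With regularization $\lambda$, the warm start of [15] uses step size $1/(H+\lambda)$ and costs $O(1+H/\lambda)$ passes. If only an upper bound on $H$ is known, that bound replaces $H$ in both places. Appendix B of [15] provides one: $H\le\|\overline{x}\|$, where $\overline{x}$ is the mean example.

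We can average other things as well. Fix $k\ge1$ statistics $\phi:U\to\mathbf{R}^k$, and define their *gap*:

$$\alpha(\phi)=\sup\left\{\frac{H(\mu)}{H(\nu)}\ :\ \int\phi\,d\mu=\int\phi\,d\nu\right\}. \tag{2}$$

Some function $\hat H$ of the averages satisfies $H\le\hat H\le\alpha H$ on every dataset if and only if $\alpha\ge\alpha(\phi)$. Thus, on ill-conditioned problems, the gap is the worst-case factor by which tuning from these averages inflates the number of passes. Since $1/d\le H\le1$, it lies between $1$ and $d$. For the mean it is easy to find:

**Lemma 1** *If $d$ is even and $\phi(x)=x$, then $\sqrt d/5\le\alpha(\phi)\le\sqrt d$.*

Appendix A has the proof. Averages are convenient in practice. They can be accumulated during the initial shuffle, combined across machines, and updated when examples are removed. The resulting bound has no failure probability.

Later work on this warm start [5, 11] changes the inner optimizer and the rule for ending an epoch, and does not address the gap. The closest results come from sketching. Frequent Directions [10] is deterministic, but with $O(d)$ memory it guarantees only a factor of order $d$. For randomized linear sketches of an arbitrary $d\times d$ matrix, the best factor for the squared operator norm is of order $d/\sqrt k$ [9]. This is again $\sqrt d$ at $k=d$, and a similar barrier holds for mergeable summaries of the top eigenvector [13]. Those lower bounds use entries of both signs. Lower bounds for deterministic or one-sided frequency estimation [12, 8] concern the diagonal of $A$, which $d$ statistics determine exactly. This leaves the following question:

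> How tightly can a few averages over nonnegative examples bound the curvature?

Algorithm 1 already improves on the mean by a polynomial factor. Eigenvalue bounds of this general shape, built from sorted row sums, are known [6]. Our main contribution is the lower bounds.

**Algorithm 1** Two-Average Curvature Bound

```
Input: a dataset of nonnegative unit vectors.
In one pass, for every coordinate i, compute
    a_i ← average of x_i^2
    g_i ← average of x_i (x_1 + ... + x_d)
Renumber the coordinates so that g_1 ≥ ... ≥ g_d, and set g_{d+1} ← 0.
Return Ĥ ← min over 0 ≤ j ≤ d of (a_1 + ... + a_j + g_{j+1}).
```

## 2 Theoretical Analysis of Averaged Statistics

We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to an absolute constant, and $1_T$ for the indicator vector of a set $T$.

**Theorem 2** *Let $2d\le k\le d^2$.*

*(a) Algorithm 1, which uses $2d$ quadratic statistics, satisfies $H\le\hat H\le2d^{1/3}H$.*

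*(b) There are $k$ quadratic statistics with $\alpha(\phi)\lesssim d\sqrt{\ln(2d^2/k)/k}$.*

*(c) There are $k$ continuous statistics with $\alpha(\phi)\lesssim(d^2\ln d/k)^{1/3}$.*

**Theorem 3** *If $\phi$ consists of $k$ polynomials of degree at most $r$, where $r\ge1$, then*

$$\alpha(\phi)\gtrsim\min\left\{d^{1/3},\ \frac{d}{r^{10}\sqrt k}\right\}. \tag{3}$$

**Theorem 4** *Every $\phi:U\to\mathbf{R}^k$ has $\alpha(\phi)\gtrsim d^{3/4}/\sqrt k$.*

So Algorithm 1 is optimal among polynomial statistics, up to a constant, whenever $r^{20}k\lesssim d^{4/3}$. This covers $d^{4/3}$ statistics of bounded degree, and also $O(d)$ statistics of degree $d^{1/60}$. Taking $k\approx d^{4/3}$ in Theorem 2(c) shows that Theorem 3 cannot hold for all statistics.

The lower bounds rest on four lemmas. Write $\alpha=\alpha(\phi)$, and let $F$ be the span of the constant function and the $k$ statistics. The first lemma turns a small gap into a supply of functions in $F$.

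**Lemma 5** *For every unit vector $v$, there are $f\in F$ and $Y\succeq0$ with $\operatorname{tr}Y=\alpha$ such that*

$$(v\cdot x)^2\le f(x)\le x^\top Yx\qquad\text{for all }x\in U. \tag{4}$$

**Proof:** All measures here are finitely supported. Extend (1) to nonnegative measures of any mass. Let $N$ be the space of signed measures that integrate every function in $F$ to zero. If $\mu,\nu\ge0$ and $\mu-\nu\in N$, then they have equal mass, so $H(\mu)\le\alpha H(\nu)$.

Define a seminorm on signed measures by $P(\Delta)=\inf\{H(|\Delta'|):\Delta'-\Delta\in N\}$. Suppose that $\mu\ge0$ and $\Delta'-\mu\in N$. Then $(\mu+\Delta'_-)-\Delta'_+\in N$, so

$$H(\mu)\le H(\mu+\Delta'_-)\le\alpha H(\Delta'_+)\le\alpha H(|\Delta'|).$$

Hence $v^\top A(\mu)v\le\alpha P(\mu)$ for all $\mu\ge0$. It follows that

$$P'(\Delta)=\inf_{\mu\ge0}\left[\alpha P(\Delta+\mu)-v^\top A(\mu)v\right]$$

lies between $-\alpha P(\Delta)$ and $\alpha P(\Delta)$. It is sublinear, so the Hahn–Banach theorem gives a linear functional $\ell\le P'$.

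Put $f(x)=\ell(\delta_x)$. Since $\ell\le\alpha P$, the functional $\ell$ vanishes on $N$, and therefore $f\in F$. Choosing $\mu=\delta_x$ gives $-f(x)\le P'(-\delta_x)\le-(v\cdot x)^2$. Finally, every dataset $\nu$ satisfies

$$\int f\,d\nu\le\alpha H(\nu)=\max_{Y\succeq0,\ \operatorname{tr}Y=\alpha}\int x^\top Yx\,\nu(dx).$$

By the minimax theorem, on each finite subset of $U$ a single $Y$ satisfies the right side of (4). The set of admissible $Y$ is compact, so a single $Y$ works on all of $U$. ■

The next lemma is the standard comparison of trace, rank and Frobenius norm (see [1]), which also underlies lower bounds in [12].

**Lemma 6** *Let $V$ be a space of functions, of dimension at most $k+1$, on a finite probability space. Suppose that each outcome $\omega$ is assigned some $q_\omega\in V$ with $\|q_\omega\|_{L^2}\le\sigma$. Then $\mathbf{E}_\omega\,q_\omega(\omega)\le\sigma\sqrt{k+1}$.*

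**Proof:** Discard outcomes of probability zero, and take an orthonormal basis $\psi_j$ of $V$. By Cauchy–Schwarz, $q_\omega(\omega)\le\sigma(\sum_j\psi_j(\omega)^2)^{1/2}$. Take expectations and apply Jensen's inequality. ■

Call a random set $T\subseteq\{1\ldots d\}$ *$\pi$-spread* if $\Pr(Z\subseteq T)\le\pi^{|Z|}$ for every set $Z$.

**Lemma 7** *Let $T$ be $\pi$-spread, with $\pi d\ge1$. Let $Y\succeq0$ have trace $\alpha$, and suppose that $Y_{ii}\le\beta$ for every $i$ that can occur in $T$. Then*

$$\mathbf{E}\,(1_T^\top Y1_T)^2\le12\pi^4d^2\alpha^2+3\pi\alpha\beta. \tag{5}$$

**Proof:** We have $1_T^\top Y1_T\le(\sum_{i\in T}\sqrt{Y_{ii}})^2$. Put $\sigma_j=\pi\sum_iY_{ii}^{j/2}$, summing over the $i$ that can occur. Expand the fourth power and group the terms according to which indices coincide. This bounds the left side of (5) by

$$\sigma_1^4+6\sigma_1^2\sigma_2+3\sigma_2^2+4\sigma_1\sigma_3+\sigma_4.$$

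Both $\sigma_1^2$ and $\sigma_2$ are at most $K=\pi^2d\alpha$. Also $\sigma_3^2\le\sigma_2\sigma_4$, so $\sigma_1\sigma_3\le K\sqrt{\sigma_4}\le(K^2+\sigma_4)/2$. The total is at most $12K^2+3\sigma_4$, and $\sigma_4\le\pi\alpha\beta$. ■

The last lemma is where the degree matters. It is proved in Appendix B.

**Lemma 8** *Let $d'\le d$, and let $Y\succeq0$ be a $d'\times d'$ matrix of trace at most $\alpha$. Put $M(z)=z^\top Yz+\alpha/d$ and $\rho=1/(4\sqrt r)$. Let $p$ be a polynomial on $\mathbf{R}^{d'}$ of degree at most $2r$, with $|p(z)|\le22M(z)$ whenever $z\ge0$ and $\|z\|\le4\rho$. For $0<s\le\min\{\rho,d^{-1/4}\}$, write $D_ip(z)=p(z+se_i)-p(z)$. Then, for $z\ge0$ with $\|z\|\le\rho$:*

$$\sum_{i\ne j}\left(D_iD_jp(z)\right)^2\lesssim r^{20}s^4d^2M(z)^2. \tag{6}$$

**Proof (of Theorem 2):** We prove (a) here, and (b) and (c) in Appendix C. The $a_i$ are the diagonal entries of $A$, and the $g_i$ are its row sums. Write $A=X^\top X$, and split $X$ into its first $j$ columns $X_1$ and the rest $X_2$. Then

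$$H=\|X_1X_1^\top+X_2X_2^\top\|\le\|X_1^\top X_1\|+\|X_2^\top X_2\|.$$

The first term is at most the trace $a_1+\ldots+a_j$. The second is the norm of a nonnegative symmetric matrix with row sums at most $g_{j+1}$. Thus $H\le\hat H$.

Now let $j$ be the number of row sums above $d^{1/3}H$. Since $\sum_ig_i^2\le dH^2$, we have $j\le d^{1/3}$. Each $a_i\le H$, so this $j$ gives $\hat H\le2d^{1/3}H$. ■

**Proof (of Theorem 3):** We test (4) on examples with one large entry and about $d^{1/3}$ small ones. The small entries can raise $f$ individually or through their interactions. The upper bound in (4) limits the first effect, and the dimension of $F$ limits the second.

Since $\alpha\ge1$, we may assume that $d$ is large and that $r\le d^{1/10}$.

*Removing the norm constraint.* Let $d'=\lfloor d/2\rfloor$. For $z\ge0$ in $\mathbf{R}^{d'}$ with $\|z\|\le1$, and for $j>d'$, the vector

$$x(z,j)=\frac{2z+(1-\|z\|^2)e_j}{1+\|z\|^2}$$

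lies in $U$. Associate with each $f\in F$ the function

$$p(z)=\frac{(1+\|z\|^2)^r}{d-d'}\sum_{j>d'}f(x(z,j)). \tag{7}$$

It is a polynomial of degree at most $2r$, and it depends linearly on $f$.

Suppose that $f$ and $Y$ satisfy (4), with $v$ supported on the first $d'$ coordinates. Let $z\ge0$ and $\|z\|\le1/\sqrt r$. We have $(1+\|z\|^2)^r\le e$ and $x(z,j)^\top Yx(z,j)\le8z^\top Yz+2Y_{jj}$. The average of $Y_{jj}$ over $j>d'$ is at most $2\alpha/d$. With $M(z)=z^\top Yz+\alpha/d$, we get:

$$(v\cdot z)^2\le p(z)\le22M(z). \tag{8}$$

*A random example.* Put $b=\lceil d^{1/3}\rceil$ and $s=1/b$. Take disjoint groups $G_1\ldots G_b\subseteq\{1\ldots d'\}$, each of size $n=\lfloor d'/b\rfloor$. Independently for each $u\in\{1\ldots b\}$, let $t_u$ be empty with probability $1/2$, and otherwise a uniform element of $G_u$. Let $T$ be the set of chosen coordinates, and let $z_T=s1_T$.

Then $\|z_T\|\le d^{-1/6}\le\rho$ and $s\le d^{-1/3}$, so Lemma 8 applies at every $z_T$. The set $T$ is $\pi$-spread with $\pi=1/(2n)\in[b/d,2b/d]$. Lemma 7 with $\beta=\alpha$, together with $b^3\ge d$, gives:

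$$\mathbf{E}\,M(z_T)^2\lesssim\frac{\alpha^2}{d^2}+\frac{\alpha^2}{b^3d}\lesssim\frac{\alpha^2}{d^2}. \tag{9}$$

For each possible value $S$ of $T$, apply Lemma 5 with $v=1_S/\sqrt{|S|}$, or with $v=e_1$ if $S$ is empty. Let $p_S$ be the resulting polynomial (7), and put $q_S(T)=p_S(z_T)$. By (8), $q_S\ge0$ and $q_S(S)\ge s^2|S|$. When $S$ has the distribution of $T$:

$$\mathbf{E}_S\,q_S(S)\ge\frac1{2b}. \tag{10}$$

For a function $q$ of $T$, define its interaction part

$$Qq=q-\mathbf{E}q-\sum_u\left(\mathbf{E}[q\mid t_u]-\mathbf{E}q\right).$$

Let $S_u$ be the choice that $S$ makes in group $u$. Since $\mathbf{E}q_S\ge0$:

$$q_S(S)\le\sum_u\mathbf{E}[q_S\mid t_u=S_u]+(Qq_S)(S). \tag{11}$$

*Individual effects.* Fix $S$, with its matrix $Y$ and function $M$. Emptying group $u$ gives $T$ the distribution it has conditioned on an event of probability $1/2$. Also $M(z+se_i)\le2M(z)+2s^2Y_{ii}$. So (8) and (9) give $\mathbf{E}[q_S\mid t_u=i]\lesssim\alpha/d+s^2Y_{ii}$, where the last term is absent if $t_u$ is empty. Summing over the groups:

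$$\sum_u\mathbf{E}[q_S\mid t_u=S_u]\lesssim\frac{b\alpha}{d}+\frac{\alpha}{b^2}. \tag{12}$$

*Interactions.* Let $\mathbf{E}_u$ denote averaging over $t_u$. The operators $I-\mathbf{E}_u$ are commuting orthogonal projections, so $q$ is the orthogonal sum of the components

$$q_{[Z]}=\prod_{u\in Z}(I-\mathbf{E}_u)\prod_{u\notin Z}\mathbf{E}_u\,q,\qquad Z\subseteq\{1\ldots b\}.$$

This is the decomposition of [7]. The function $Qq$ is the sum of the components with $|Z|\ge2$. Therefore:

$$\|Qq_S\|_{L^2}^2\le\sum_{u<u'}\|(I-\mathbf{E}_u)(I-\mathbf{E}_{u'})q_S\|_{L^2}^2. \tag{13}$$

Fix $u<u'$, and let $T'$ be $T$ with both groups emptied. Consider the function that equals $D_{t_u}D_{t_{u'}}p_S(z_{T'})$ when both groups are occupied, and zero otherwise. It differs from $q_S$ by a sum of functions each of which ignores $t_u$ or $t_{u'}$. The projection in (13) annihilates such functions. Hence the $(u,u')$ term is at most

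$$\pi^2\sum_{i\in G_u,\,j\in G_{u'}}\mathbf{E}\left(D_iD_jp_S(z_{T'})\right)^2\le4\pi^2\sum_{i\in G_u,\,j\in G_{u'}}\mathbf{E}\left(D_iD_jp_S(z_T)\right)^2.$$

The inequality holds because $T'$ is distributed as $T$ conditioned on an event of probability $1/4$. Sum over the pairs, and apply Lemma 8 and (9):

$$\|Qq_S\|_{L^2}^2\lesssim r^{20}\pi^2s^4\alpha^2\lesssim\frac{r^{20}\alpha^2}{b^2d^2}. \tag{14}$$

*Combining the bounds.* All the functions $Qq_S$ lie in one linear image of $F$, so Lemma 6 applies to them. Average (11) over $S$, and use (10), (12) and (14):

$$\frac1b\lesssim\frac{b\alpha}{d}+\frac{\alpha}{b^2}+\frac{r^{10}\alpha\sqrt k}{bd}.$$

Multiplying by $b$ gives $1\lesssim\alpha\,(d^{-1/3}+r^{10}\sqrt k/d)$, which is (3). ■

**Proof (of Theorem 4):** Without Lemma 8, a few large diagonal entries of $Y$ can dominate the second moment in Lemma 6. We will select examples that avoid the large entries of all the relevant matrices at once.

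Put $b=\lceil d^{1/4}\rceil$, and take $b$ disjoint groups of $n=\lfloor d/b\rfloor\ge d/(2b)$ coordinates. For each of the $n^b$ sets $S$ with one element from each group, apply Lemma 5 with $v=1_S/\sqrt b$. This gives $f_S$ and $Y_S$. The set $B_S=\{i:(Y_S)_{ii}>4\alpha/b\}$ has at most $b/4$ elements.

Say that $S$ *fits* a set $R$ if $S\setminus B_S\subseteq R$ and $B_S\cap R=\emptyset$. A given $S$ fits a uniformly random $R$ with probability $2^{-|S\cup B_S|}\ge4^{-b}$. So we can fix an $R$ for which the family $\mathcal S$ of sets that fit it has at least $4^{-b}n^b$ members.

Next we remove a common core, as is done in work on sunflowers [2]. Put $\pi=256/n$, and choose a set $Z$ that maximizes

$$\pi^{-|Z|}\,\left|\{S\in\mathcal S:Z\subseteq S\}\right|.$$

Comparing with the empty set gives $4^{-b}n^b\le\pi^{-|Z|}n^{b-|Z|}=256^{-|Z|}n^b$. Thus $|Z|\le b/4$.

Let $S$ be uniform among the members of $\mathcal S$ that contain $Z$. Put

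$$T_S=S\setminus(Z\cup B_S),\qquad x_S=1_{T_S}/\sqrt{|T_S|}.$$

By the maximality of $Z$, the random set $T_S$ is $\pi$-spread. Moreover, $T_S\subseteq R$ and $|T_S|\ge b/2$. The left side of (4) gives

$$f_S(x_S)\ge|T_S|/b\ge1/2. \tag{15}$$

Now fix any $S_0\in\mathcal S$. By (4), $0\le f_{S_0}(x_S)\le(2/b)\,1_{T_S}^\top Y_{S_0}1_{T_S}$. Since $S_0$ fits $R$, the diagonal of $Y_{S_0}$ is at most $4\alpha/b$ on $R$. Apply Lemma 7 with $\beta=4\alpha/b$ and $1/d\le\pi\le512b/d$:

$$\mathbf{E}_S\,f_{S_0}(x_S)^2\lesssim\alpha^2\left(\frac{b^2}{d^2}+\frac1{b^2d}\right)\lesssim\frac{\alpha^2}{d^{3/2}}. \tag{16}$$

The functions $S\mapsto f(x_S)$, for $f\in F$, form a space of dimension at most $k+1$. Lemma 6, (15) and (16) give $1\lesssim\alpha\sqrt k/d^{3/4}$. ■

## 3 Conclusion

The mean example bounds the curvature within a factor of $\sqrt d$, and two averaged vectors bound it within $2d^{1/3}$. Further moments of bounded degree gain only a constant factor until there are more than $d^{4/3}$ of them. No choice of $O(d)$ statistics avoids a polynomial loss. This includes batch gradients of any loss at a constant number of points fixed in advance.

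We have not found the exact exponent for unrestricted statistics. With $k=O(d)$ and $k\ge 2d$, it lies between $1/4$ and $1/3$. So part of our question remains:

> Can $O(d)$ averages of non-polynomial statistics bound the curvature within $d^{1/3-\epsilon}$?

Our lower bounds concern fixed statistics and guarantees that hold on every dataset, as in [15]. They do not cover randomized estimates that may occasionally fail, or one-pass methods whose updates depend on what they have already read. A method that tunes the warm start within a subpolynomial factor, using one pass and $O(d)$ numbers, has to leave the model studied here.

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

[2] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

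[3] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[4] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae*, 94, 1988.

[5] M. Dereziński, D. Mahajan, S. S. Keerthi, S. V. N. Vishwanathan, and M. Weimer. Batch-expansion training: an efficient optimization framework. In *Artificial Intelligence and Statistics*, 2018.

[6] X. Duan and B. Zhou. Sharp bounds on the spectral radius of a nonnegative matrix. *Linear Algebra and its Applications*, 439, 2013.

[7] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

[8] P. Indyk, S. Narayanan, and D. P. Woodruff. Frequency estimation with one-sided error. In *Symposium on Discrete Algorithms*, 2022.

[9] Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. In *APPROX/RANDOM*, 2016.

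[10] E. Liberty. Simple and deterministic matrix sketching. In *Knowledge Discovery and Data Mining*, 2013.

[11] A. Mokhtari and A. Ribeiro. First-order adaptive sample size methods to reduce complexity of empirical risk minimization. In *Advances in Neural Information Processing Systems*, 2017.

[12] J. Nelson, H. L. Nguyen, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications*, 441, 2014.

[13] E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. In *Foundations of Computer Science*, 2024.

[14] P. D. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Advances in Mathematics*, 52, 1984.

[15] M. A. Zinkevich. A theoretical analysis of a warm start technique. In *NIPS Workshop on Big Learning*, 2011.

## A The Mean Alone

**Lemma 1** *If $d$ is even and $\phi(x)=x$, then $\sqrt d/5\le\alpha(\phi)\le\sqrt d$.*

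**Proof:** Jensen's inequality gives $H\ge\|\overline{x}\|^2$, and $H\le\|\overline{x}\|$ by [15, Lemma 7]. Each example has coordinate sum at least $1$, so $\|\overline{x}\|\ge1/\sqrt d$. The upper bound follows.

For the lower bound, let $\nu$ be uniform on the $d/2$ vectors $(e_{2i-1}+e_{2i})/\sqrt2$. Let $\mu$ put weight $\theta=(\sqrt2-1)/(\sqrt d-1)$ on $(1,\ldots,1)/\sqrt d$, and spread the remaining weight evenly over $e_1\ldots e_d$. Every coordinate of either mean is $\sqrt2/d$. However, $H(\nu)=2/d$ and $H(\mu)\ge\theta$, so the ratio is at least $(\sqrt2-1)\sqrt d/2$. ■

## B Bounding Second Differences

We use Markov's inequality [3]: a polynomial $h$ of degree at most $2r$ satisfies

$$\max_{[0,a]}|h'|\le\frac{8r^2}{a}\max_{[0,a]}|h|. \tag{17}$$

**Proof (of Lemma 8):** Fix $z$, and write $M_0=M(z)$ and $\gamma_i=Y_{ii}+M_0$. Since $\alpha/d\le M_0\le\alpha$:

$$\gamma_i\le2\alpha,\qquad\sum_i\gamma_i\le2dM_0. \tag{18}$$

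We will also use $M(w+w')\le2M(w)+2w'^\top Yw'$.

Define $R_i$ by $D_i=s\partial_i+R_i$. These operators commute, so

$$D_iD_jp=s^2\partial_i\partial_jp+s\,\partial_jR_ip+s\,\partial_iR_jp+R_jR_ip. \tag{19}$$

Let $h$ be any polynomial of degree at most $2r$. Taylor's theorem, two applications of (17), and $\rho^{-2}=16r$ give:

$$|R_ih(w)|\lesssim r^5s^2\max_{0\le t\le\rho}|h(w+te_i)|. \tag{20}$$

In particular, for $w\ge0$ with $\|w\|\le2\rho$:

$$|R_ip(w)|\lesssim r^5s^2\,(M(w)+Y_{ii}). \tag{21}$$

*The first term.* Let $\rho_i=\rho\sqrt{M_0/\gamma_i}\le\rho$. On the rectangle of points $z+te_i+t'e_j$ with $0\le t\le\rho_i$ and $0\le t'\le\rho_j$, we have $|p|\lesssim M_0$. Apply (17) in each variable:

$$|\partial_i\partial_jp(z)|\lesssim\frac{r^4M_0}{\rho_i\rho_j}\lesssim r^5\sqrt{\gamma_i\gamma_j}.$$

By (18), the squares of the first term of (19) sum to $O(r^{10}s^4d^2M_0^2)$.

*The middle terms.* Let $\xi\ge0$ be a unit vector, and put $a=\rho\sqrt{\gamma_i/(2\alpha)}\le\rho$. For $0\le t\le a$, we have $M(z+t\xi)\le2M_0+2a^2\alpha\le3\gamma_i$. Combining (21) and (17):

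$$|\xi\cdot\nabla R_ip(z)|\lesssim\frac{r^7s^2\gamma_i}{a}\lesssim r^{15/2}s^2\sqrt{\alpha\gamma_i}.$$

Take $\xi$ along the positive part of the gradient, and then along its negative part. This shows that $\|\nabla R_ip(z)\|^2\lesssim r^{15}s^4\alpha\gamma_i$. By (18) and $\alpha\le dM_0$, the squares of either middle term sum to $O(r^{15}s^6d^2M_0^2)$.

*The last term.* By (20) and (21), $|R_jR_ip(z)|\lesssim r^{10}s^4(\gamma_i+\gamma_j)$. Therefore

$$\sum_{i\ne j}(R_jR_ip(z))^2\lesssim r^{20}s^8d\Big(\sum_i\gamma_i\Big)^2\lesssim r^{20}s^4d^2M_0^2,$$

because $s^4d\le1$. Adding the contributions proves (6). ■

## C Using More Statistics

**Lemma 9 ([4])** *Take $J$ vectors of norm at most $1$ in a Euclidean space, and an integer $k'\ge1$. There are $k'$ linear functionals with the following property. Every point in the absolutely convex hull of the vectors at which all the functionals vanish has norm $O(\sqrt{\ln(1+J/k')/k'})$.*

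**Proof (of Theorem 2(b) and (c)):** In both parts, one statistic is $\|x\|_1^2=(\sum_ix_i)^2$. If $\mu$ and $\nu$ have the same averages, then:

$$\int\|x\|_1^2\,d\mu=\int\|x\|_1^2\,d\nu=\sum_{i,j}A(\nu)_{ij}\le dH(\nu). \tag{22}$$

For (b), apply Lemma 9 to the $d^2$ matrices $e_ie_j^\top$, with the Frobenius norm and $k'=k-1$. The remaining statistics are these functionals evaluated at $xx^\top$. They vanish on $A(\mu)-A(\nu)$, whose entries have absolute sum at most $2dH(\nu)$ by (22). Hence $\|A(\mu)-A(\nu)\|\lesssim dH(\nu)\sqrt{\ln(2d^2/k)/k}$, which proves (b).

For (c), put $b=\lceil(d^2\ln d/k)^{1/3}\rceil$, and truncate each example by setting $\tilde x_i=\min\{x_i,\|x\|_1/b\}$. The vector $\tilde x/\|x\|_1$ is a convex combination of vectors $1_T/b$ with $|T|\le b$. So $\tilde x\tilde x^\top/\|x\|_1^2$ is a convex combination of matrices $1_T1_{T'}^\top/b^2$ with $|T|,|T'|\le b$. There are at most $(d+1)^{2b}$ of these, each of Frobenius norm at most $1/b$.

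Apply Lemma 9 to them with $k'=k-d-1\ge k/4$. As the remaining statistics, use these functionals evaluated at $\tilde x\tilde x^\top$, together with $x_1^2\ldots x_d^2$. Write $\tilde A(\mu)=\int\tilde x\tilde x^\top d\mu$. By (22):

$$\|\tilde A(\mu)-\tilde A(\nu)\|\lesssim dH(\nu)\sqrt{\frac{\ln d}{bk}}\le bH(\nu).$$

Since $0\le\tilde A(\nu)\le A(\nu)$ entrywise, $\|\tilde A(\nu)\|\le H(\nu)$.

The vector $x-\tilde x$ has fewer than $b$ nonzero entries. Thus $(v\cdot x)^2\le2b\sum_iv_i^2x_i^2+2(v\cdot\tilde x)^2$ for every $v$. The diagonals of $A(\mu)$ and $A(\nu)$ agree, so

$$H(\mu)\le2bH(\nu)+2\|\tilde A(\mu)\|\lesssim bH(\nu).$$

This proves (c). ■

## D Equal Weights

Let $\alpha'<\alpha(\phi)$, and take datasets $\mu$ and $\nu$ with the same averages and $H(\mu)>\alpha'H(\nu)$. Approximate their weights by rationals with a common denominator, and repeat examples accordingly. This gives two unweighted datasets of the same size, whose averages are arbitrarily close and whose curvature ratio still exceeds $\alpha'$. So Theorems 3 and 4 apply on unweighted data to any bound that tolerates some positive error in the averages.

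If $\phi$ is continuous, as in Theorem 3, the averages can be made exactly equal. Seymour and Zaslavsky [14] prove the following for a probability measure of full support on a path-connected space. The mean of a continuous integrable map into a Euclidean space is its unweighted average over some $m$ points, for every sufficiently large $m$.

Mix the same small amount of the uniform measure on $U$ into $\mu$ and into $\nu$. Their averages remain equal, and their curvature ratio remains above $\alpha'$. Apply the result of [14] to the map $x\mapsto(\phi(x),xx^\top)$ under each mixture. This gives two unweighted datasets of the same size, with identical averages and curvature ratio above $\alpha'$.
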